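\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs of Lower Bounds for the Correlation Numbers of
Latin Hypercube Samples and Scrambled Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation number measures how far a random point set is from being
negatively orthant dependent on differences of anchored boxes. Doerr and
Gnewuch showed that for a Latin hypercube sample of $d$ points in
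dimension $d$ it is at least $2$ if $d=2$, and at least
$(1-o(1))\sqrt{2\pi d/e}$ as $d\to\infty$. We give a short proof that
uses their test sets but needs no conditioning, no count of Latin
configurations, and no series expansions. It yields the explicit bound
$\sqrt{2\pi(d-1)/e}$ for these samples for every $d\ge2$. We also shorten
the proof of their bound $(4/3)^3$ for abstract scrambled $(0,2,3)$-nets
in base~$2$.
\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo methods use sample points that are made
dependent on purpose, so that they cover the unit cube evenly. To analyze
their discrepancy, one would still like to have the tail estimates known
for independent points. For this it is enough that certain joint
probabilities exceed their values under independence by at most a
moderate factor~$\gamma$, see \cite{PS97,GH21}. The best such factor was
given a name by Doerr and Gnewuch \cite{DG21}.

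\begin{definition}
Let $\DD^d_0$ be the family of all sets $[0,b)\setminus[0,a)$ with
$a,b\in[0,1]^d$, and let $\gamma\ge1$. Random points
$\X=(X_i)_{i=1}^N$ in $[0,1)^d$ are
\emph{$\DD^d_0$-$\gamma$-negatively dependent} if
\[
 \PP(X_i\in S\text{ for all }i\in J)\le\gamma\prod_{i\in J}\PP(X_i\in S)
\]
whenever $\emptyset\ne J\subseteq\{1,\dots,N\}$ and $S$ or its complement
in $[0,1)^d$ belongs to $\DD^d_0$. The \emph{correlation number}
$\gamma_{\DD^d_0}(\X)\in[1,\infty]$ is the infimum of all such $\gamma$.
The case $\gamma=1$ is known as \emph{negative orthant dependence}.
\end{definition}

Gnewuch and Hebbinghaus \cite{GH21} proved that Latin hypercube samples
have correlation number at most $e^d$, and deduced bounds for their star
discrepancy. Doerr and Gnewuch then showed that $e^d$ cannot be replaced
by a constant. By \cite[Proposition~2.3]{DG21}, Latin hypercube samples
$\X$ of $N=d$ points satisfy
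\begin{equation}\label{eq:DG}
 \gamma_{\DD^2_0}(\X)\ge2
 \qquad\text{and}\qquad
 \liminf_{d\to\infty}\frac{\gamma_{\DD^d_0}(\X)}{\sqrt d}
 \ge\sqrt{\frac{2\pi}{e}}.
\end{equation}
By \cite[Proposition~3.9]{DG21}, every abstract scrambled $(0,2,3)$-net
in base $2$ has correlation number at least $(4/3)^3$. We know of no
proofs of these two results other than the original ones.

Here we prove both results more simply. We keep the test sets of
\cite{DG21}, which are the thin shells
\[
 D_\eps:=[0,q+\eps)^d\setminus[0,q)^d\in\DD^d_0,
 \qquad 0<q<1,\quad 0<\eps\le1-q.
\]
Since the correlation number is a supremum over test sets, we may let
$\eps$ tend to zero while $d$ and $q$ stay fixed. This disposes of all
error terms in $\eps$ at the outset.

\begin{observation}\label{obs}
Let each of $X_1,\dots,X_d$ be uniformly distributed in $[0,1)^d$. If
$\PP(X_1,\dots,X_d\in D_\eps)\ge\kappa\eps^d$ for some $\kappa>0$ and all
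small $\eps>0$, then
\[
 \liminf_{\eps\to0}
 \frac{\PP(X_1,\dots,X_d\in D_\eps)}{\prod_{i=1}^d\PP(X_i\in D_\eps)}
 \ge\frac{\kappa}{(dq^{d-1})^d}.
\]
Indeed, $\PP(X_i\in D_\eps)/\eps=((q+\eps)^d-q^d)/\eps$ tends to the
derivative $dq^{d-1}$.
\end{observation}

It remains to exhibit events that force $d$ points into the shell. In
Section~\ref{sec:LHS} we do this for Latin hypercube samples. The proof in
\cite{DG21} determines which tuples of underlying permutations allow all
points to lie in the shell, counts them, conditions on them, and uses the
conditional independence of the points within their cells. We instead
prescribe a single entry in each coordinate. These entries are
independent and uniform, so $\kappa=d!$ can be read off. One convexity
inequality then takes the place of the asymptotic expansion.

In Section~\ref{sec:nets} we obtain $\kappa=1$ for scrambled nets. This
argument is closer to the original and uses its key idea of placing the
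fourth point in the top corner. The saving is that only one of the three
inclusions of events proved in \cite{DG21} is needed, and that it follows
without counting.

Apart from elementary calculus, the only result we use without proof is
the lower Stirling bound \cite{Rob55},
\begin{equation}\label{eq:stirling}
 d!\ge\sqrt{2\pi d}\,(d/e)^d\qquad\text{for all integers }d\ge1.
\end{equation}
We do not narrow the gap between the orders $\sqrt d$ and $e^d$.

\section{Latin Hypercube Sampling}\label{sec:LHS}

In this section we prove \eqref{eq:DG}, in a form that is explicit in
every dimension $d\ge2$. The sampling scheme is due to McKay, Beckman, and
Conover \cite{MBC79}.

\begin{definition}
Let $\pi_1,\dots,\pi_d$ be uniformly random permutations of
$\{1,\dots,N\}$ and let $U_{i,j}$, $1\le i\le N$, $1\le j\le d$, be
uniform in $[0,1)$, all of these being independent. The points
$X_1,\dots,X_N$ with coordinates
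\[
 X_{i,j}=\frac{\pi_j(i)-1+U_{i,j}}{N}
\]
form a \emph{Latin hypercube sample} in $[0,1)^d$.
\end{definition}

Let $N=d$ and $q:=1-1/d$. We regard the points as the rows of the square
matrix $(X_{i,j})$. Three properties are immediate from the definition.
\begin{itemize}
\item[(a)] The columns are independent.
\item[(b)] Each entry is uniformly distributed in $[0,1)$.
\item[(c)] Each column has at most one entry in $[q,1)$.
\end{itemize}
We use nothing else about the sample.

\begin{proposition}\label{prop:LHS}
Let $d\ge2$ and $q=1-1/d$. Let $\X=(X_i)_{i=1}^d$ be a Latin hypercube
sample in $[0,1)^d$, or any other $d$-tuple of random points in $[0,1)^d$
that satisfies \textup{(a)}, \textup{(b)}, and \textup{(c)}. Then
\begin{equation}\label{eq:main}
 \gamma_{\DD^d_0}(\X)\ \ge\ \frac{d!}{(dq^{d-1})^d}
 \ \ge\ \sqrt{\frac{2\pi(d-1)}{e}}.
\end{equation}
The middle term equals $2$ for $d=2$. In particular, \eqref{eq:DG} holds.
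\end{proposition}

\begin{proof}
Let $0<\eps\le1/d$. For a permutation $\sigma$ of $\{1,\dots,d\}$, the
event
\[
 \EE_\sigma:=\{X_{\sigma(j),j}\in[q,q+\eps)\text{ for }j=1,\dots,d\}
\]
has probability $\eps^d$ by (a) and (b). If it occurs, then by (c) all
other entries of the matrix are smaller than $q$. Hence every row lies in
$D_\eps$, and no $\EE_\tau$ with $\tau\ne\sigma$ occurs. Summing over
$\sigma$ gives
\[
 \PP(X_1,\dots,X_d\in D_\eps)\ge d!\,\eps^d.
\]
Each row is uniform in $[0,1)^d$ by (a) and (b), so
Observation~\ref{obs} yields the first inequality in \eqref{eq:main}.

For the second, the convexity of $1/x$ gives
$\ln(1/q)=\int_{d-1}^d\mathrm{d}x/x\ge1/(d-\frac12)$, that is,
$q^{d-1}\le1/(e\sqrt q)$. With \eqref{eq:stirling} we obtain
\[
 \frac{d!}{(dq^{d-1})^d}\ \ge\ d!\,(e/d)^d\,q^{d/2}
 \ \ge\ \sqrt{2\pi dq^d},
\]
and $dq^d=(d-1)\big(1+\frac1{d-1}\big)^{-(d-1)}\ge(d-1)/e$.
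\end{proof}

The convexity step is the classical inequality $(1+1/n)^{n+1/2}\ge e$,
familiar from proofs of Stirling's formula, with $n=d-1$.

\begin{remark}
The points need not be placed independently within their cells. For
example, let $z_1,\dots,z_d$ be integers coprime to $d$, let $\Delta$ be
uniform in $[0,1)^d$, and let $X_{i,j}$ be the fractional part of
$iz_j/d+\Delta_j$ for $1\le i,j\le d$. Then (a) and (b) hold, and so
does~(c), since the entries of each column are equally spaced modulo~$1$.
Thus \eqref{eq:main} also holds for these randomly shifted rank-$1$
lattices. That shifted lattices can fail a different, pairwise notion of
negative dependence was noted in \cite[Section~3.1]{WG19}.
\end{remark}

\section{Scrambled Nets}\label{sec:nets}

In this section we prove the bound for scrambled nets. The notion of a
$(t,m,d)$-net is due to Niederreiter \cite{Nie87}, and random scrambling
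to Owen \cite{Owe95}. We work with the axiomatic description from
\cite[Definition~3.3]{DG21}, written out for the parameters that occur in
the result. Lebesgue measure is denoted by $\lambda$.

\begin{definition}
An \emph{elementary interval} in base $2$ is a box in $[0,1)^3$ whose
sides have the form $[k2^{-\ell},(k+1)2^{-\ell})$ with integers
$k,\ell\ge0$. The $64$ elementary intervals with all sides of length $1/4$
are the \emph{basic cubes}. Random points $\Y=(Y_i)_{i=1}^4$ in $[0,1)^3$
form an \emph{abstract scrambled $(0,2,3)$-net in base $2$} if the
following hold.
\begin{itemize}
\item[(i)] Almost surely, each elementary interval of volume $1/4$
contains exactly one of the four points.
\item[(ii)] Each point lies in each basic cube with probability $1/64$.
\item[(iii)] Let $\emptyset\ne J\subseteq\{1,2,3,4\}$, and let $C_i$,
$i\in J$, be basic cubes such that the event
$\EE=\{Y_i\in C_i\text{ for all }i\in J\}$ has positive probability. Then
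every measurable $M\subseteq[0,1)^3$ satisfies
\[
 \PP(Y_i\in M\text{ for all }i\in J\mid\EE)
 =\prod_{i\in J}\frac{\lambda(M\cap C_i)}{\lambda(C_i)}.
\]
\end{itemize}
\end{definition}

By (ii), and by (iii) with $J=\{i\}$, each $Y_i$ is uniform in $[0,1)^3$.
The points are not assumed to be exchangeable.

\begin{proposition}\label{prop:net}
Let $\Y$ be an abstract scrambled $(0,2,3)$-net in base $2$, and let
$\delta>0$. Then some $D\in\DD^3_0$ satisfies
\[
 \frac{\PP(Y_1,Y_2,Y_3\in D)}{\prod_{i=1}^3\PP(Y_i\in D)}
 \ge\Big(\frac43\Big)^3-\delta.
\]
Consequently, $\gamma_{\DD^3_0}(\Y)\ge(4/3)^3$.
\end{proposition}

\begin{proof}
Let $d=3$, $q=\frac12$, and $0<\eps\le\frac14$. Put $U:=[\frac34,1)^3$ and
\[
 F_j:=\{x\in[0,1)^3: \tfrac12\le x_j<\tfrac34,\
 x_k<\tfrac12\text{ for }k\ne j\},\qquad j=1,2,3.
\]
Discard the null set on which (i) fails, and suppose that $Y_4\in U$.
By (i), the slab $\{\frac12\le x_j<\frac34\}$ contains a point of the net,
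and this point is not $Y_4$. It lies in $F_j$, because for $k\ne j$ the
only point in the elementary interval $\{x_j\ge\frac12,\ x_k\ge\frac12\}$
is $Y_4$. The sets $F_1,F_2,F_3$ are disjoint, so they contain
$Y_1,Y_2,Y_3$ in some order.

Each $F_j$ is a union of basic cubes other than $U$, and $D_\eps$ covers a
fraction $4\eps$ of each of them. Condition on the basic cubes of all four
points, that of $Y_4$ being $U$. By (iii) with $M=D_\eps\cup U$, the
conditional probability of $Y_1,Y_2,Y_3\in D_\eps$ is $(4\eps)^3$. Hence,
by (ii),
\[
 \PP(Y_1,Y_2,Y_3\in D_\eps)\ge(4\eps)^3\,\PP(Y_4\in U)=\eps^3.
\]
Now apply Observation~\ref{obs} with $\kappa=1$ and $dq^{d-1}=\frac34$.
\end{proof}

\end{document}
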